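# Recovering the order of a quasiconvex function from finitely many solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Subdifferential characterizations describe the solution set of a quasiconvex program when the objective function is known. We consider the inverse question. If only solution sets are observed, how many programs must be solved before any two points can be compared, up to an error $\varepsilon$ in objective value?

We answer this for deterministic procedures that choose closed convex feasible sets adaptively, and for quasiconvex functions on $\mathbb R^n$, $n\ge2$, that are constant outside the unit ball. Essential quasiconvexity is not assumed. For 1-Lipschitz functions the optimal number has order $\varepsilon^{-2}$ if $n=2$, $\varepsilon^{-2}\log^2(1/\varepsilon)$ if $n=3$, and $\varepsilon^{-(n+1)/2}$ if $n\ge4$. Observing optimal values as well lowers this order exactly when $n\le3$. For Hölder functions with constant 1 and exponent $\alpha$, we find the exact power of $\varepsilon$ when $\alpha>1/2$. The number is exponential in $1/\varepsilon$ when $\alpha=1/2$, and infinite for small $\varepsilon$ when $\alpha<1/2$.

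**Keywords** quasiconvex programming · solution set · inverse optimization · oracle complexity

**Mathematics Subject Classification** 90C26 · 90C60 · 26B25

## 1 Introduction

Consider the family of problems

$$(P_F)\quad\begin{cases}\text{minimize } f(x),\\ \text{subject to } x\in F,\end{cases}$$

in which the quasiconvex function $f$ is fixed and the closed convex set $F\subset\mathbb R^n$ varies. Write $S(f,F)$ for the solution set. Mangasarian [13] describes $S(f,F)$ by subgradients when $f$ is convex. Suzuki and Kuroiwa obtain such descriptions for essentially quasiconvex functions in [18], and for all upper semicontinuous quasiconvex functions in [19]. According to [19], every solution is certified by one Martínez-Legaz subgradient, that is, by one halfspace. Such a certificate contains no function value. This raises the question of how many solved programs are needed to learn which points $f$ prefers to which.

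The qualitative question is classical in consumer theory. Samuelson [17] and Houthakker [12] approximate indifference surfaces by chains of observed choices. Mas-Colell [15] shows that different continuous preferences can have the same demand, and proves uniqueness under a Lipschitz-type condition. Related nonuniqueness examples appear in [7,8]. Convergence of recovered preferences, under Lipschitz conditions on demand, is proved in [11,16].

Quantitative results are available for parametric objective functions [1,6,10], and for forecasting a demand that is Lipschitz in income [3]. We know of no matching upper and lower bounds for recovering a general quasiconvex order from adaptively chosen programs.

We prove such bounds. Let $n\ge2$, and let $f$ be quasiconvex, constant outside the unit ball, and $\alpha$-Hölder with constant 1. Let $N(\varepsilon)$ be the number of exact solution sets that a deterministic procedure needs in order to compare all pairs of points with error less than $\varepsilon$. As $\varepsilon\to0$, with constants depending on $n$ and $\alpha$, the results are as follows.

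| Exponent and dimension | Order of $N(\varepsilon)$ |
|---|---|
| $\alpha=1,\ n=2$ | $\varepsilon^{-2}$ |
| $\alpha=1,\ n=3$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ |
| $\alpha=1,\ n\ge4$ | $\varepsilon^{-(n+1)/2}$ |
| $1/2<\alpha<1$ | $\varepsilon^{-\kappa}$, where $\kappa=\frac1\alpha+\max\{\frac1{2\alpha-1},\frac{n-1}{2\alpha}\}$ |
| $\alpha=1/2$ | $\exp(\Theta(1/\varepsilon))$ |
| $\alpha<1/2$ | $\infty$ |

The fourth line has one qualification. When the two terms of the maximum coincide, our bounds differ by a factor $\log^{n-1}(1/\varepsilon)$.

Two costs compete in this table. One is the cost of describing a level surface, and it dominates in high dimension. The other is the cost of staying on one level without seeing any value, and it dominates in low dimension or at low regularity.

Several ingredients are borrowed. The basic step of our procedure is the Samuelson–Houthakker chain, with balls in place of budget sets. Approximating a convex body from a surrounding sphere is due to Dudley [9] and to Bronshtein and Ivanov [4]. The lower bounds use indistinguishable pairs, as is usual in information-based complexity [20]. One pair is a finite-scale version of the nonuniqueness of flows on Cantor sets [2]; compare [15]. Another uses a count familiar from well-separated pair decompositions [5].

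Section 2 fixes the model. Section 3 states the main theorems and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 compares the problem with two easier ones.

## 2 Preliminaries

Throughout, $n\ge2$ and $0<\alpha\le1$. Let $B(w,r)$ be the closed Euclidean ball with center $w$ and radius $r$. Put $B=B(0,1)$, let $\mathbb S$ be the unit sphere, and let $\Sigma=2\mathbb S$. An $r$-net of $\Sigma$ is a finite subset that has a point within distance $r$ of each point of $\Sigma$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend at most on $n$ and $\alpha$.

For a nonempty closed convex set $K$, let $d_K$ be the distance to $K$ and $\pi_K$ the projection onto $K$. Recall that $\pi_K$ is nonexpansive, that $\nabla(d_K^2/2)(w)=w-\pi_K(w)$, and that

$$|z-\pi_K(w)|^2\le|w-z|^2-d_K(w)^2\qquad(z\in K).\tag{1}$$

If $x\in B$, $w,w'\in\Sigma$ and $u=(w-x)/|w-x|$, then $|w-x|\ge1$ gives

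$$|w'-x|\le\frac{|w'-x|^2+|w-x|^2}{2|w-x|}\le\langle u,w'-x\rangle+\tfrac12|w-w'|^2.\tag{2}$$

A function $f$ is quasiconvex if all the sets $L(f,\le,s)=\{x\mid f(x)\le s\}$ are convex. Put $H(v,\tau)=\{x\mid\langle v,x\rangle\ge\tau\}$. The Martínez-Legaz subdifferential [14] can be written as

$$\partial^Mf(x)=\{(v,\tau)\mid x\in S(f,H(v,\tau))\}.$$

The optimality condition of Suzuki and Kuroiwa then takes the following form.

**Theorem 2.1** [19, Theorem 3.1] *Let $f$ be upper semicontinuous and quasiconvex, $F$ convex, and $x\in F$. Then $x\in S(f,F)$ if and only if $F\subset H(v,\tau)$ for some $(v,\tau)\in\partial^Mf(x)$.*

Recovery requires some restriction on the level sets.

*Example 2.1* The functions $|x_1|$ and $\max\{x_1,-2x_1\}$ have the same solution set on every convex set. They nevertheless order some points on opposite sides of $\{x_1=0\}$ differently.

We therefore work with the class $\mathcal Q$ of quasiconvex functions $f:\mathbb R^n\to\mathbb R$ such that

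$$f=0\text{ outside }B,\qquad|f(x)-f(y)|\le|x-y|^\alpha\quad(x,y\in\mathbb R^n).$$

Every $f\in\mathcal Q$ is nonpositive, and $L(f,\le,s)\subset B$ for $s<0$. The set $S(f,F)$ is nonempty whenever $F$ is nonempty and closed. Plateaus may occur at any level.

**Definition 2.1** A *procedure with $N$ queries* deterministically chooses nonempty closed convex sets $F_1,\dots,F_N$. After choosing $F_i$ it receives the answer $S(f,F_i)$, on which its later choices may depend. It then selects one point from every pair of points, with no further queries.

The procedure has *accuracy $\varepsilon$* if $f(x)<f(y)+\varepsilon$ whenever $f\in\mathcal Q$ and $x$ is selected from $\{x,y\}$. The least number of queries that achieves accuracy $\varepsilon$ is denoted by $N(\varepsilon)$.

We say that $f$ and $g$ have an *$\varepsilon$-reversal* if there are points $x,y$ with

$$f(x)+\varepsilon\le f(y),\qquad g(y)+\varepsilon\le g(x).\tag{3}$$

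A query strategy admits a selection of accuracy $\varepsilon$ if and only if no two members of $\mathcal Q$ with the same answers have an $\varepsilon$-reversal.

## 3 Recovery of the order from solution sets

For $\alpha>1/2$ put

$$\beta=\frac1{2\alpha-1},\qquad\kappa=\frac1\alpha+\max\Big\{\beta,\frac{n-1}{2\alpha}\Big\}.$$

All estimates below are for sufficiently small $\varepsilon>0$.

**Theorem 3.1** *Let $\alpha=1$. Then*

$$N(\varepsilon)\asymp\begin{cases}\varepsilon^{-2}&n=2,\\ \varepsilon^{-2}\log^2(1/\varepsilon)&n=3,\\ \varepsilon^{-(n+1)/2}&n\ge4.\end{cases}$$

**Theorem 3.2** *Let $\alpha<1$.*

(i) *If $\alpha>1/2$ and $\beta\ne n-2$, then $N(\varepsilon)\asymp\varepsilon^{-\kappa}$.*

(ii) *If $\alpha>1/2$ and $\beta=n-2$, then $\varepsilon^{-\kappa}\lesssim N(\varepsilon)\lesssim\varepsilon^{-\kappa}\log^{n-1}(1/\varepsilon)$.*

(iii) *If $\alpha=1/2$, then $\log N(\varepsilon)\asymp1/\varepsilon$.*

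(iv) *If $\alpha<1/2$, then $N(\varepsilon)=\infty$.*

The upper bounds use only balls centered on $\Sigma$. Fix $f\in\mathcal Q$ and write $K_s=L(f,\le,s)$. Call $(w,x)$ a *contact pair* if $w\in\Sigma$, $f(x)<0$, and $x$ is the projection of $w$ onto $K_{f(x)}$.

The optimal value on a ball $B(w,r)$ with $w\in\Sigma$ is zero exactly when $w$ is a solution. Otherwise $w$ and the solution nearest to $w$ form a contact pair.

**Lemma 3.1** *Let $(w,x)$ be a contact pair and $w'\in\Sigma$. Let $x'$ be the point of $S(f,B(w',|w'-x|))$ nearest to $w'$. Then $(w',x')$ is a contact pair, and*

$$f(x)-|w-w'|^{2\alpha}\le f(x')\le f(x).$$

*Proof* The ball contains $x$, so $f(x')\le s:=f(x)<0$, and $(w',x')$ is a contact pair. With $u$ as in (2), the set $K_s$ lies in $\{z\mid\langle u,z-x\rangle\le0\}$. Hence

$$d_{K_s}(w')\le|w'-x'|\le|w'-x|\le d_{K_s}(w')+\tfrac12|w-w'|^2.$$

Let $y$ be the point of $[w',x']$ at distance $d_{K_s}(w')$ from $w'$. It is a limit of points outside $K_s$, so $f(y)\ge s$. Since $|y-x'|\le|w-w'|^2$, the lower estimate follows. ∎

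**Lemma 3.2** *Let $Z$ be an $r$-net of $\Sigma$, and let $P$ be the convex hull of points $x_w$, $w\in Z$. If $y\in B$ and $|w-x_w|\le|w-y|$ for all $w\in Z$, then $d_P(y)\le r^2/2$.*

*Proof* Suppose that $y\notin P$, and let $u$ be the unit vector in the direction $y-\pi_P(y)$. The ray from $y$ in direction $u$ meets $\Sigma$ at a point $w^*$. Take $w\in Z$ with $|w-w^*|\le r$. By (2),

$$\langle u,w-y\rangle+d_P(y)\le d_P(w)\le|w-y|\le\langle u,w-y\rangle+r^2/2.\qquad∎$$

We now carry each level along a tree that has a few finely divided long edges and many coarsely divided short ones.

**Proposition 3.1** *Let $1/2<\alpha\le1$. Then $N(\varepsilon)\lesssim\varepsilon^{-\kappa}$ if $\beta\ne n-2$, and $N(\varepsilon)\lesssim\varepsilon^{-\kappa}\log^{n-1}(1/\varepsilon)$ if $\beta=n-2$.*

*Proof* It suffices to achieve accuracy $C\varepsilon$. Put $\sigma=\varepsilon^{1/\alpha}$, and let $J$ be the least integer with $4^{-J}\le\sigma$. Fix $w_0\in\Sigma$ and put $Z_0=\{w_0\}$. For $1\le j\le J$ choose a $2^{-j}$-net $Z_j$ of $\Sigma$ with $|Z_j|\lesssim2^{j(n-1)}$. Join each point of $Z_j$ to a point of $Z_{j-1}$ by an arc in $\Sigma$ of length $\lesssim2^{-j}$.

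Set

$$a_j=2^{j(n-2-\beta)/(\beta+1)},\qquad A=\sum_{j=1}^Ja_j,\qquad\varepsilon_j=\frac{\varepsilon a_j}A,\qquad\nu_j=\Big\lceil\big(2^{-2\alpha j}/\varepsilon_j\big)^\beta\Big\rceil.$$

Divide each arc of generation $j$ into $\nu_j$ equal steps. Starting from a contact pair $(w_0,x)$, apply Lemma 3.1 at every step of the tree. Along an arc of generation $j$, the value decreases by at most $C\nu_j(2^{-j}/\nu_j)^{2\alpha}\le C\varepsilon_j$. We thus obtain contact pairs $(w,x_w)$, $w\in Z_J$, with

$$f(x)-C_1\varepsilon\le f(x_w)\le f(x).\tag{4}$$

Since $2\alpha\beta=\beta+1$, the number of queries used is

$$\sum_j|Z_j|\nu_j\lesssim\varepsilon^{-(n-1)/(2\alpha)}+\varepsilon^{-\beta}A^{\beta+1}.\tag{5}$$

There are three cases.

- If $\beta>n-2$, then $A\lesssim1$.
- If $\beta=n-2$, then $A^{\beta+1}=J^{n-1}$.
- If $\beta<n-2$, then $\varepsilon^{-\beta}A^{\beta+1}\lesssim\varepsilon^{-\beta}2^{J(n-2-\beta)}\asymp\varepsilon^{-(n-1)/(2\alpha)}$.

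Now query $B(w_0,1+k\sigma)$ for $0\le k\le\lceil2/\sigma\rceil$. The unobserved optimal values $s_k$ decrease from $s_0=0$ to $\min f$ in steps of at most $\varepsilon$. If $s_k=0$, which the answer reveals, put $P_k=\mathbb R^n$. Otherwise run the tree from the contact pair obtained, and let $P_k$ be the convex hull of the points $x_w$. The total cost is $\lesssim\sigma^{-1}$ times (5), as required.

By quasiconvexity, (4) and Lemma 3.2,

$$f(y)\le s_k-C_1\varepsilon\ \Longrightarrow\ d_{P_k}(y)\le\sigma\ \Longrightarrow\ f(y)\le s_k+\varepsilon.\tag{6}$$

Let $k(y)$ be the largest $k$ with $d_{P_k}(y)\le\sigma$. From each pair, select a point with the larger index.

Suppose that $f(y)>f(x)+(C_1+2)\varepsilon$, and let $k$ be the largest index with $s_k\ge f(x)+C_1\varepsilon$. Then $s_k<f(x)+(C_1+1)\varepsilon$, so (6) gives $k(y)<k\le k(x)$. Thus $x$ is selected. ∎

For $\alpha=1/2$, the bound of Lemma 3.1 on the loss along an arc does not improve under subdivision. We use instead the regularity of both functions in a reversal.

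**Proposition 3.2** *If $\alpha=1/2$, then $N(\varepsilon)\le\exp(C/\varepsilon)$.*

*Proof* Let $0<\delta\le\varepsilon/8$. Query all balls $B(w',\delta\sqrt k)$ with $w'$ in a $\delta$-net of $\Sigma$ and $1\le k\le9\delta^{-2}+1$. This takes $\lesssim\delta^{-(n+1)}$ queries. Suppose that $f,g\in\mathcal Q$ give the same answers and satisfy (3). We show that $\log(\varepsilon/\delta)\le C/\varepsilon$. A choice of $\delta$ that violates this inequality then proves the proposition.

Put $a=\varepsilon/2$ and $U=[f(x),f(x)+a]\times[g(y),g(y)+a]$. For $(s,t)\in U$, the sets $K_s=L(f,\le,s)$ and $K'_t=L(g,\le,t)$ are nonempty subsets of $B$.

*Step 1. Equal distances give close projections.* Suppose that $w\in\Sigma$ has the same distance from $K_s$ and $K'_t$, and let $p,q$ be its projections onto them. Take a net point $w'$ within $\delta$ of $w$. By symmetry assume that $|w'-p|\ge|w'-q|$.

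Some queried ball centered at $w'$ has squared radius between $|w'-p|^2$ and $|w'-p|^2+\delta^2$. It contains $p$ and $q$, so a common solution $z$ on it belongs to $K_s\cap K'_t$. By (1),

$$\max\{|z-p|,|z-q|\}^2\le|w-z|^2-|w-p|^2\le\delta^2+2\delta|z-p|.$$

The maximum is therefore at most $(1+\sqrt2)\delta$, and $|p-q|\le5\delta$.

*Step 2. Crossing times.* The point $y$ lies in every $K'_t$ and outside $K_{f(x)+a}$. Let $w_0\in\Sigma$ lie on the ray that starts at the projection of $y$ onto $K_{f(x)+a}$ and passes through $y$. Then $d_{K_s}(w_0)>d_{K'_t}(w_0)$ for all $(s,t)\in U$. In the same way, $x$ gives a point $w_1\in\Sigma$ at which the opposite strict inequality holds.

Join $w_0$ to $w_1$ by a unit-speed great circle arc $w(\xi)$ of length at most $2\pi$, and define

$$A_s(\xi)=-\tfrac12d_{K_s}(w(\xi))^2,\qquad D_t(\xi)=-\tfrac12d_{K'_t}(w(\xi))^2.$$

For $s<s'$ we have $K_s+(s'-s)^2B\subset K_{s'}$, and similarly for $g$. All the distances are at least 1. Hence

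$$A_{s'}-A_s\ge(s'-s)^2,\qquad D_{t'}-D_t\ge(t'-t)^2\qquad(s<s',\ t<t').\tag{7}$$

Let $X(s,t)$ be the first $\xi$ with $A_s(\xi)=D_t(\xi)$. It is nonincreasing in $s$ and nondecreasing in $t$. The derivative $A_s'=\langle\pi_{K_s}(w),\dot w\rangle$ is $\frac32$-Lipschitz, and so is $D_t'$. Step 1 therefore gives

$$|A_s(\xi)-D_t(\xi)|\le5\delta|\xi-X(s,t)|+\tfrac32|\xi-X(s,t)|^2.$$

For a square $R=[s,s']\times[t,t']\subset U$ of side $\ell(R)$, put $I(R)=[X(s',t),X(s,t')]$. This interval contains $X(R)$. For $\xi\in I(R)$, the last estimate at the corners $(s',t)$ and $(s,t')$ yields

$$(A_{s'}-A_s+D_{t'}-D_t)(\xi)\le4(|I(R)|+\delta)^2.$$

If $\ell(R)\ge4\delta$, then (7) forces $|I(R)|\ge\ell(R)/4\ge\delta$. In that case

$$(A_{s'}-A_s+D_{t'}-D_t)(\xi)\le16|I(R)|^2\qquad(\xi\in I(R)).\tag{8}$$

Consider the closed dyadic squares of $U$ of side $a_k=2^{-k}a$ for $0\le k\le k^*$, where $k^*$ is the last index with $a_k\ge4\delta$. Let $m_k\ge1/4$ be the minimum of $|I(R)|/a_k$ in generation $k$. The intervals of the upper left and lower right quarters of $R$ have total length $|I(R)|$, so $m_k$ is nonincreasing.

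*Step 3. If $k_0<k_1\le k^*$ and $m_{k_1}\ge m_{k_0}/2$, then $k_1-k_0\le Cm_{k_0}$.*

Put $M=m_{k_0}$ and $\lambda=384M$. Let $Q_0$ be a square of generation $k_0$ attaining $M$, and let $\ell_0$ be its side. Call a dyadic square $R\subset Q_0$ of generation at most $k_1$ *steep* if $|I(R)|>\lambda\ell(R)$.

We first bound the area of the steep squares. Extend $X|_{Q_0}$ to the plane by composing with the projection onto $Q_0$. On a line $s+t=\text{const}$, parametrized by $t$, the extension is nondecreasing with total increase at most $M\ell_0$. If $z$ lies in a steep square of side $r$, then

$$X(z+r(-1,1))-X(z-r(-1,1))>\lambda r.$$

By the Vitali covering lemma, the parameters of such points on one line have measure at most $6M\ell_0/\lambda$. Integration over $s+t$ shows that the steep squares cover an area of at most $12M\ell_0^2/\lambda=\ell_0^2/32$.

Let $\mathcal R$ be the partition of $Q_0$ into the maximal steep squares and the remaining squares of generation $k_1$. The parent of a member $R$ is not steep, so

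$$4|I(R)|\le d(R):=8\lambda\ell(R).$$

Fix $k$ with $k_0<k\le k_1$. For a square $Q=[s_0,s_1]\times[t_0,t_1]$ of generation $k$, let $Q^+=[s_0,s_2]\times[t_0,t_2]$ be the square of side $2a_k$ with the same lower left corner. Call $Q$ *good* if $Q^+\subset Q_0$ and no quarter of $Q^+$ lies in a steep square. Then $Q^+$ is a union of members of $\mathcal R$. With $\nu=\ell_0/a_k\ge2$, the number of good squares is at least $(\nu-1)^2-4\nu^2/32\ge\nu^2/8$.

Let $Q$ be good and $\xi\in I(Q)$. There are two cases.

- If $X(s_2,t_2)\ge\xi$, then $X(s,t_0)\le\xi\le X(s,t_2)$ for every $s\in[s_1,s_2]$.
- Otherwise $X(s_2,t)\le\xi\le X(s_0,t)$ for every $t\in[t_1,t_2]$.

Each of the corresponding vertical or horizontal segments meets some $R\in\mathcal R$ with $R\subset Q^+$ and $\xi\in I(R)$. If it did not, the squares with $I(R)$ below $\xi$ and those with $I(R)$ above $\xi$ would split the segment into two disjoint nonempty closed sets.

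The projections of the squares with $\xi\in I(R)$ thus cover $[s_1,s_2]$ or $[t_1,t_2]$. By (7) and (8), $a_k^2\le\sum d(R)^2$ over these squares. This remains true with $\min\{d(R),a_k\}$ in place of $d(R)$. Integrate over $\xi\in I(Q)$, use $|I(Q)|\ge Ma_k/2$ and $|I(R)|\le d(R)$, and divide by $a_k$. The result is

$$\frac M2a_k^2\le\sum_{R\in\mathcal R,\ R\subset Q^+}d(R)^2\min\Big\{\frac{d(R)}{a_k},\frac{a_k}{d(R)}\Big\}.$$

Sum over the good squares and then over $k$. For each $k$, a given $R$ lies in at most four squares $Q^+$. For each $R$, the minima sum over $k$ to at most 4. Hence

$$(k_1-k_0)\frac{M\ell_0^2}{16}\le16\sum_{R\in\mathcal R}d(R)^2=1024\lambda^2\ell_0^2,$$

which proves Step 3.

*Step 4. Conclusion.* Split $\{0,\dots,k^*\}$ into consecutive blocks. Start a new block when $m_k$ falls below half of its value at the start of the current block. The initial values satisfy $1/4\le M_i\le2^{-i}m_0$. By Step 3, block $i$ has at most $CM_i+1\le(C+4)M_i$ elements. Thus $k^*+1\lesssim m_0\le2\pi/a$. Since $2^{k^*+1}>a/(4\delta)$, we obtain $\log(\varepsilon/\delta)\le C/\varepsilon$. ∎

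## 4 Lower bounds for arbitrary closed convex feasible sets

We construct functions through the support functions of their level sets. A *profile* is a continuous function $h:\mathbb S\times[s_0,s_1]\to[1/2,1]$ with two properties:

- For some $c_h>0$, we have $h(v,s')-h(v,s)\ge c_h(s'-s)$ whenever $s<s'$.
- Each $h(\cdot,s)$ is the restriction of a $C^1$ function on $\mathbb R^n$ whose gradient is bounded by $1/4$ and is $\frac14$-Lipschitz.

Let $\nabla_Th$ denote the gradient in $v$ along the sphere. Let $G_h(v,\cdot)$ be the inverse of $h(v,\cdot)$, extended continuously to $\mathbb R$ by the constants $s_0$ and $s_1$. Define

$$f_h(x)=\max_{v\in\mathbb S}G_h(v,\langle v,x\rangle).$$

This function is quasiconvex, bounded and Lipschitz, and it equals $s_1$ outside $B$. After scaling and subtracting a constant, it belongs to $\mathcal Q$. These operations preserve solution sets, so a procedure can be run on $f_h$.

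**Lemma 4.1** *For $v\in\mathbb S$, the minimum of $f_h$ on $H(v,\tau)$ is $G_h(v,\tau)$. If $\tau=h(v,s)$ with $s<s_1$, the only solution is $\tau v+\nabla_Th(v,s)$.*

*Proof* Clearly $f_h\ge G_h(v,\tau)$ on $H(v,\tau)$. Fix $s$, and put $x=h(v,s)v+\nabla_Th(v,s)$. For $w\in\mathbb S$, Taylor's inequality and $|w-v|^2=2(1-\langle v,w\rangle)$ give

$$h(w,s)-\langle w,x\rangle\ge\big(h(v,s)-\langle\nabla h(v,s),v\rangle-\tfrac14\big)(1-\langle v,w\rangle)\ge0.$$

Thus $f_h(x)=s$, and the first assertion follows. If $s<s_1$ and $x'$ is any solution, then $w\mapsto h(w,s)-\langle w,x'\rangle$ is nonnegative on $\mathbb S$ and vanishes at $v$. Its tangential gradient vanishes there, so $x'=x$. ∎

Run a procedure on $f_h$, and consider a query $F$ with optimal value $s\in(s_0,s_1)$. By Theorem 2.1, $F$ lies in a set $H(v,\tau)$ with the same optimal value. Since $s>s_0$, we have $v\ne0$, and we may take $v\in\mathbb S$. Then $\tau=h(v,s)$. We fix one such pair $(v,\tau)$ and call it the *certificate* of the query.

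**Lemma 4.2** *Run a procedure on $f_h$. Let $\tilde h$ be a profile, possibly with another parameter interval, that agrees with $h$ at the respective first and last levels. Let $[s^*-\ell,s^*+\ell]$ lie in both parameter intervals, where $\ell>0$. Let $b>0$ and $0<\theta\le1$. Assume the following.*

(a) *At each certificate $(v,\tau)$, we have $\nabla_Th(v,s)=\nabla_T\tilde h(v,\tilde s)$, where $h(v,s)=\tau=\tilde h(v,\tilde s)$.*

(b) *Between levels $s<s'$ in $[s^*-\ell,s^*+\ell]$, both profiles increase by at least $(b(s'-s)/\ell)^{1/\alpha}$.*

(c) *There are halfspaces $H,H'$ with*

$$\min_Hf_h=\min_Hf_{\tilde h}=s^*,\qquad\min_{H'}f_h\ge s^*+\theta\ell,\qquad\min_{H'}f_{\tilde h}\le s^*-\theta\ell.$$

*Then the procedure does not have accuracy $\theta b/2$.*

*Proof* The functions $f_h$ and $f_{\tilde h}$ have the same global minimizers and the same global maximizers. They therefore give the same answer to every query with optimal value $s_0$ or $s_1$. For any other query $F$, condition (a) and Lemma 4.1 show that they have the same unique solution on the certifying halfspace. This point lies in $F$, so these answers also agree.

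Put

$$\Lambda(s)=\frac b2\max\Big\{-1,\min\Big\{1,\frac{s-s^*}\ell\Big\}\Big\}+\mu s,\qquad\mu>0.$$

By (b), the first term, composed with $G_h(v,\cdot)$ or $G_{\tilde h}(v,\cdot)$, is $\alpha$-Hölder with constant $1/2$. For small $\mu$ the same holds for the second term, uniformly in $v$. Hence $\Lambda\circ f_h$ and $\Lambda\circ f_{\tilde h}$ belong to $\mathcal Q$ after constants are subtracted. Since $\Lambda$ is strictly increasing, their answers are unchanged. By (c), any $x\in S(f_h,H)$ and $y\in S(f_{\tilde h},H')$ form a $(\theta b/2)$-reversal. ∎

We first perturb a family of concentric balls. Given $\sigma>0$ and a finite set $Z\subset\mathbb R^{n-1}$, a *hidden bump* is a $C^1$ function $\psi:\mathbb R^{n-1}\to[0,\sigma/2]$ such that:

- $\nabla\psi$ is bounded by $1/4$, is $\frac14$-Lipschitz, and vanishes on $Z$;
- $\psi(z)=0$ for $|z|\ge1$;
- $\max\psi\ge c_0\sigma$, where $c_0>0$ is a fixed small constant.

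**Lemma 4.3** *Let $\sigma\le1/16$. If every set of at most $M$ points admits a hidden bump, then $N(c_0\sigma^\alpha/8)>M/(16\sigma)$.*

*Proof* Take $h(v,s)=s$ on $[1/2,1]$, and run a procedure with at most $M/(16\sigma)$ queries. The interval $[1/2,1]$ contains at least $1/(16\sigma)$ disjoint open intervals of length $4\sigma$. One of them, $(\tau_0-2\sigma,\tau_0+2\sigma)$, contains the heights $\tau$ of at most $M$ certificates. Let $Z$ consist of the points $(v_1,\dots,v_{n-1})$ of these certificates, and let $\psi$ be a hidden bump for $Z$.

Let $\chi$ vanish outside this interval, equal 1 on $[\tau_0-\sigma,\tau_0+\sigma]$, and be affine in between. Then

$$\tilde h(v,s)=s+\chi(s)\psi(v_1,\dots,v_{n-1})$$

is a profile with slope at least $1/2$ in $s$, and it satisfies (a).

Put $a=\max\psi$. Choose $v^0,v^1\in\mathbb S$ whose first $n-1$ coordinates give $\psi=0$ and $\psi=a$, respectively. Lemma 4.2 applies with

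$$s^*=\tau_0-a/2,\quad\ell=\sigma,\quad b=\sigma^\alpha/2,\quad\theta=c_0/2,\quad H=H(v^0,s^*),\quad H'=H(v^1,\tau_0).\qquad∎$$

**Proposition 4.1** *For all $n$ and $\alpha$, we have $N(\varepsilon)\gtrsim\varepsilon^{-(n+1)/(2\alpha)}$.*

*Proof* If $|Z|\le c\sigma^{-(n-1)/2}$, then some ball $B(z_0,\sqrt\sigma)$ inside the unit ball of $\mathbb R^{n-1}$ misses $Z$. The function

$$\psi(z)=c_0\sigma\max\{0,1-|z-z_0|^2/\sigma\}^2$$

is then a hidden bump. Apply Lemma 4.3. ∎

In dimension three, a bump can be hidden among many more points by spreading its height over many scales.

**Proposition 4.2** *If $n=3$ and $\alpha=1$, then $N(\varepsilon)\gtrsim\varepsilon^{-2}\log^2(1/\varepsilon)$.*

*Proof* Let $\sigma$ be small, and put

$$J=\Big\lfloor\tfrac14\log_8\frac1\sigma\Big\rfloor,\qquad\ell_j=8^{-j},\qquad r_j=\frac\sigma{J\ell_j}.$$

Then $r_j/\ell_j\le\sqrt\sigma$ for $1\le j\le J$. By Lemma 4.3, it suffices to construct a hidden bump for every $Z\subset\mathbb R^2$ with $|Z|\le cJ^2/\sigma$.

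*Counting crowded points.* Choose $Z_{J+1}\subset Z_J\subset\dots\subset Z_1\subset Z$, in this order, so that $Z_j$ is a maximal subset of $Z$ with mutual distances greater than $r_j$. Call $p\in Z_j$ *$j$-crowded* if another point of $Z_j$ lies within $6r_j$ of it. Otherwise call it *$j$-isolated*.

Two distinct points within $6r_j$ of each other cannot both belong to $Z_{j+1}$. Hence every $j$-crowded point lies within $6r_j$ of $Z_j\setminus Z_{j+1}$. A disc of radius $6r_j$ contains at most 169 points of $Z_j$. The numbers $b_j$ of $j$-crowded points therefore satisfy

$$\sum_{j=1}^Jb_j\le169\sum_{j=1}^J(|Z_j|-|Z_{j+1}|)\le169|Z|.$$

*Choosing the center.* Take $z_0$ uniformly in the disc $B(0,1/2)$, and let $Y_j$ count the $j$-crowded points within $3ℓ_j$ of $z_0$. If $c$ is small, then

$$\mathbb E\sum_{j=1}^JY_j\frac{r_j}{\ell_j}\le36\sum_{j=1}^Jb_j\ell_jr_j\le\frac{36\cdot169\,\sigma|Z|}J\le\frac J{100}.$$

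Fix $z_0$ for which the sum is at most $J/100$. At least half of the indices $j$ then satisfy $Y_j\le\ell_j/(50r_j)$. Call them good.

*One scale.* Let $j$ be good. Let $E_j$ be the union of $\mathbb R\setminus(\ell_j,2\ell_j)$ and the closed intervals of radius $r_j$ about the numbers $|p-z_0|$, where $p$ is $j$-crowded. Define

$$\Phi_j(r)=\int_r^\infty\min\{r_j,\operatorname{dist}(u,E_j)\}\,du.$$

The integrand equals $r_j$ on a set of measure at least $\ell_j-2r_j-4r_jY_j\ge\ell_j/2$. Thus $\sigma/(2J)\le\Phi_j(0)\le\sigma/J$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,2]$ and equals 1 on $[3,\infty)$. The discs $B(p,3r_j)$ about the $j$-isolated points are disjoint. On each of them put

$$T_j(z)=p+\zeta(|z-p|/r_j)(z-p),$$

and put $T_j(z)=z$ elsewhere. Then $|T_j(z)-z|\le3r_j$, $|DT_j|\le C$ and $|D^2T_j|\le C/r_j$.

Set $\psi_j(z)=\Phi_j(|T_j(z)-z_0|)$. Its gradient is bounded by $Cr_j$, is $C$-Lipschitz, and is supported in the annulus $\ell_j/2\le|z-z_0|\le3\ell_j$. Also $\psi_j(z_0)=\Phi_j(0)$, and $\psi_j=0$ outside $B(z_0,3\ell_j)$.

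Each $z\in Z$ lies within $r_j$ of some $p\in Z_j$. If $p$ is $j$-isolated, then $T_j$ is constant near $z$. If $p$ is $j$-crowded, then $T_j(z)=z$ and $|z-z_0|\in E_j$. In both cases $\nabla\psi_j(z)=0$.

*Summing the scales.* The annuli are disjoint, so the sum of $\psi_j$ over the good indices has a gradient that is bounded by $C$ and is $C$-Lipschitz. The sum takes values in $[0,\sigma]$, vanishes for $|z|\ge1$, and is at least $\sigma/4$ at $z_0$. A small constant multiple of it is a hidden bump. ∎

The remaining bounds need a base function whose levels are themselves irregularly spaced.

**Proposition 4.3** *If $\alpha>1/2$, then $N(\varepsilon)\gtrsim\varepsilon^{-1/\alpha-\beta}$. If $\alpha=1/2$, then $N(\varepsilon)\ge\exp(c/\varepsilon)$. If $\alpha<1/2$, then $N(\varepsilon)=\infty$.*

*Proof* Let $b>0$ be small.

*The base profile.* If $\alpha=1$, put $\delta=b$ and $p\equiv0$. If $\alpha<1$, put $\rho_k=(b2^{-k})^{1/(2\alpha)}$, and choose $m$ with

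$$\sum_{k=0}^m2^k\rho_k\le\tfrac12.\tag{9}$$

Put $\delta=\rho_m$. The choice of $m$ depends on $\alpha$.

- If $1/2<\alpha<1$, take $m$ maximal. The terms in (9) grow geometrically, so $2^m\delta\asymp1$. Then $\delta^{2\alpha}=b2^{-m}$ gives $\delta\asymp b^\beta$.
- If $\alpha=1/2$, take $m=\lfloor1/(2b)\rfloor-1$. Then $\delta\le\exp(-c/b)$.
- If $\alpha<1/2$, then (9) holds for every $m$. With $b$ fixed, we take $m$ as large as we wish.

In all cases we may assume $\delta\lesssim b^{1/\alpha}$. For $\alpha<1$ define

$$O_k=\bigcup_{j\in\mathbb Z}(j2^{-k},j2^{-k}+\rho_k),\qquad p(u)=\max_{0\le k\le m}\operatorname{dist}(u,\mathbb R\setminus O_k).$$

The function $p$ is 1-periodic and 1-Lipschitz, and it vanishes on at least half of each period. Let $\Psi(0)=1/2$ and $\Psi'=(\delta+p)/16$. We claim that

$$\Psi(u+t)-\Psi(u)\ge(bt/256)^{1/\alpha}\qquad(0<t\le2).\tag{10}$$

This is clear for $\alpha=1$. Otherwise choose $k\ge0$ with $2^{1-k}\le t<2^{2-k}$. If $k\le m$, then $[u,u+t]$ contains a component of $O_k$, and the increment is at least $\rho_k^2/64$. If $k>m$, then $2^k\rho_k^2\le2^m\rho_m^2\le\delta$, so the increment is at least $\delta t/16\ge\rho_k^2/8$. Since $\rho_k^2\ge(bt/4)^{1/\alpha}$, (10) follows.

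The increase of $\Psi$ over one period is $\lesssim b^{1/\alpha}$. For $\alpha<1$ this follows from the bound $\delta+\sum_k2^k\rho_k^2$. Hence there is an integer $L\ge8$ with $L\gtrsim b^{-1/\alpha}$ and $\Psi(L)\le1$. The base profile is

$$h(v,s)=\Psi(s+v_1),\qquad1\le s\le L-1.$$

*The perturbation.* Run a procedure with at most $L/(16\delta)$ queries on $f_h$. Associate the number $\Psi^{-1}(\tau)$ with each certificate $(v,\tau)$. For some $i\in\{2,\dots,L-3\}$, the interval $(i,i+1)$ contains at most $1/(8\delta)$ of these numbers. Let $E$ consist of these numbers together with $\mathbb R\setminus(i,i+1)$. Put

$$q(u)=\min\{\delta,\operatorname{dist}(u,E)\},\qquad\gamma(u)=\int_0^u\frac{\delta+p}{\delta+p+q},\qquad\tilde\Psi=\Psi\circ\gamma^{-1}.$$

Then $1/2\le\gamma'\le1$ and

$$\tilde\Psi'(\gamma(u))=\Psi'(u)+q(u)/16.\tag{11}$$

In particular, $\tilde\Psi'$ is bounded by $1/4$ and is $\frac14$-Lipschitz. Therefore

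$$\tilde h(v,s)=\tilde\Psi(s+v_1),\qquad1\le s\le\gamma(L)-1,$$

is a profile. It agrees with $h$ at the first and last levels, because $\gamma$ is the identity on $[0,2]$ and a translation on $[L-2,L]$.

Condition (a) of Lemma 4.2 follows from (11), since $q=0$ on $E$. Condition (b), with $s^*=i$, $\ell=1$ and $b/256$ in place of $b$, follows from (10) and $\gamma'\le1$.

On a subset of $(i,i+1)$ of measure at least $\frac12-\frac14-2\delta\ge\frac18$, we have both $p=0$ and $q=\delta$. Hence $\gamma(i)=i$ and $\gamma(i+1)\le i+15/16$. Take unit vectors $v,v'$ with $v_1=0$ and $v_1'=31/32$, and put

$$H=H(v,\Psi(i)),\qquad H'=H(v',\Psi(i+1)).\tag{12}$$

By Lemma 4.1, condition (c) holds with $\theta=1/32$. We conclude that

$$N(2^{-14}b)>\frac L{16\delta}\gtrsim\frac{b^{-1/\alpha}}\delta.$$

The estimates for $\delta$ give the first two assertions. For $\alpha<1/2$, let $m\to\infty$ with $b$ fixed. ∎

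*Proof of Theorems 3.1 and 3.2* The upper bounds are Propositions 3.1 and 3.2. For $\alpha>1/2$, Propositions 4.1 and 4.3 together give $N(\varepsilon)\gtrsim\varepsilon^{-\kappa}$. Proposition 4.2 supplies the logarithmic factor when $\alpha=1$ and $n=3$. The lower bounds for $\alpha\le1/2$ are in Proposition 4.3. ∎

## 5 Comparisons

We now separate the two costs described in the introduction. First suppose that each answer also contains the optimal value. Level sets can then be approximated one at a time, as in [4,9].

**Theorem 5.1** *Let $\alpha=1$. If each query returns the solution set and the optimal value, then the number of queries needed for accuracy $\varepsilon$ has order $\varepsilon^{-(n+1)/2}$ for every $n\ge2$. Consequently, optimal values lower the order of $N(\varepsilon)$ if and only if $n\le3$.*

*Proof* Query $B(w,1+k\varepsilon)$ for all $w$ in a $\sqrt\varepsilon$-net of $\Sigma$ and $0\le k\le\lceil2/\varepsilon\rceil$. This takes $\lesssim\varepsilon^{-(n+1)/2}$ queries and reveals $\min f$. Consider the levels $s_j=\max\{-j\varepsilon,\min f\}$. If $s_j<0$, the first ball about $w$ with optimal value at most $s_j$ gives a contact pair with value in $[s_j-\varepsilon,s_j]$. The convex hulls of these points satisfy (6), and the selection in Proposition 3.1 has accuracy $C\varepsilon$.

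For the lower bound, use the profiles of Lemma 4.3 with the bump of Proposition 4.1. This bump itself vanishes on $Z$. Thus $(f_h-1)/2$ and $(f_{\tilde h}-1)/2$, which belong to $\mathcal Q$, give the same optimal values as well as the same solution sets. They have a $(c_0\sigma/4)$-reversal. ∎

The characterizations in [13,18,19] compare one given point with a known solution. If two arbitrary points are given in advance, only the cost of staying on a level remains, and this cost does not depend on the dimension.

**Theorem 5.2** *Let $1/2<\alpha\le1$. Suppose that $x,y\in B$ are given before the queries are chosen, and that only this pair must be compared. Then the worst-case number of solution sets needed for accuracy $\varepsilon$ has order $\varepsilon^{-1/(2\alpha-1)}$, with constants depending only on $\alpha$.*

*Proof* For the lower bound, fix $i=2$ in the proof of Proposition 4.3, whose constants do not depend on $n$. Since $q(i)=q(i+1)=0$, the solutions on the two halfspaces (12) are the same for $f_h$ and $f_{\tilde h}$. They therefore do not depend on the queries, and we give them to the procedure as $x$ and $y$. That proof defeats every procedure with at most $1/(8\delta)\asymp b^{-\beta}$ queries.

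For the upper bound, restrict $f$ to a two-dimensional subspace containing $x$ and $y$. Let $w_0,w_1,\dots$ go twice around the circle $\Sigma$, in $\nu=\lceil\varepsilon^{-\beta}\rceil$ equal steps per round. First query $B(w_0,|w_0-x|)$. At $w_{j+1}$, query the disc of radius $\min\{|w_{j+1}-x_j|,|w_{j+1}-x|\}$, where $x_j$ is the solution nearest to $w_j$. By induction, $f(x_j)\le f(x)$. If a center is ever a solution, then $f(x)=0$, and we select $y$.

Otherwise, by Lemma 3.1, each step loses at most $C\nu^{-2\alpha}$. By separation there is a unit vector $u$ with $f\ge f(x)$ on $H(u,\langle u,x\rangle)$. In the first round, some $w_j$ is within $C/\nu$ of the point where the ray from $x$ in direction $u$ meets $\Sigma$. By (2), the disc queried there lies within $C\nu^{-2}$ of that halfspace. Hence $f(x_j)\ge f(x)-C\varepsilon$ throughout the second round.

If $|w_j-y|<|w_j-x_j|$ at some step of the second round, then $f(y)>f(x_j)\ge f(x)-C\varepsilon$, and we select $x$. If not, Lemma 3.2 gives $f(y)\le f(x)+C\varepsilon$, and we select $y$. Rescaling $\varepsilon$ finishes the proof. ∎

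*Remark 5.1* The results in [3,11,16] impose Lipschitz conditions on the solution map. Here regularity is imposed only on the objective function, and the solution map may be multivalued and discontinuous. On the other hand, our upper bounds use balls as feasible sets. We do not claim them for procedures restricted to budget sets.

## 6 Conclusion

For 1-Lipschitz quasiconvex functions that are constant outside the unit ball, we have found, up to constants and in every dimension $n\ge2$, the number of solution sets that a deterministic procedure needs to recover the order. Dimension three is critical, and from dimension four on, solution sets alone are as efficient as solution sets with optimal values. For Hölder functions the number is polynomial in $1/\varepsilon$ above the exponent $1/2$, exponential at $1/2$, and infinite below it.

The logarithmic factor in Theorem 3.2 (ii) remains undetermined. It concerns the single exponent $\alpha=(n-1)/(2n-4)$ in each dimension $n\ge4$. Randomized procedures and inexact answers are not treated.
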